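# PrivateSQL Revisited: A Short Privacy Proof with Two Corrections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem about PrivateSQL says that the system is differentially private on every acyclic relational schema. As printed, the theorem is false, so we cannot prove it at that strength. We give counterexamples and a short, self-contained proof of a corrected theorem.

We assume that any frequency bounds given to the system are public (infinite bounds are allowed) and that its synopsis generator and budget allocator meet their specifications. The unmodified system is then private whenever deletions do not cascade. Its unmodified sensitivity bounds hold on every acyclic schema without a *fork*: a relation with several foreign keys into private relations, not all of them keys. With two local corrections, the system is private on every acyclic schema with the stated budget. Views that depend on a fork then need public frequency bounds to be useful.

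## 1. INTRODUCTION

Differential privacy limits what an output reveals about one individual. In a relational database, removing an individual also removes every row that depends on them. PrivateSQL, due to Kotsogiannis et al. [9], handles this by rewriting views, bounding their sensitivity, and releasing a noisy synopsis of each. Its main result is an end-to-end privacy theorem [9, Theorem 8.1], which rests on a sensitivity theorem [9, Theorem 7.2].

A proof faces three difficulties. First, joins amplify changes to their inputs. Second, a cascade can delete arbitrarily many rows from a relation to which the calculator assigns sensitivity zero. Third, truncation thresholds are learned from private data.

The closest earlier proofs are those for Flex [6], which treats joins without cascades, and DP4SQL [2], which bounds cascades using public frequency bounds. Dong et al. [3] have already observed that earlier mechanisms do not correctly handle foreign keys together with self-joins.

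Under the assumptions of Section 2.2, this paper shows the following.

- The sensitivity theorem holds unchanged for every view over a fork-free acyclic schema, including self-joins and nested grouping. This covers all schemas and policies evaluated in [9]. One correction extends it to all acyclic schemas (Theorem 6.1).
- End-to-end privacy holds unchanged for simple policies, which have no cascades. With the first correction and a second one to threshold learning, it holds for all acyclic schemas and policies (Theorem 7.1).
- Both corrections address real failures (Propositions 8.1 and 8.2). For schemas whose only keys are identifiers and whose foreign keys are separate columns, the absence of forks exactly characterizes when the printed sensitivity theorem holds without frequency promises.

## 2. OVERVIEW

### 2.1 Key Ideas

**One operand at a time:** We change the left input of a join and then the right. This gives one inequality that implies all three join rules of [9].

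**Put deleted rows back:** Except at a fork, a row whose parent is gone has no effect on a rewritten view. We can restore such rows instead of counting them.

**One translation of the noise:** The scores used to learn thresholds are more sensitive than [9] states. The excess lies in a single coordinate, and the standard noise already pays for it.

### 2.2 System Architecture

PrivateSQL [9, Algorithm 1] selects views from a public schema and workload. It rewrites each view $V$ into a plan $W_V$, spends a total budget $\epsilon_{mf}$ learning truncation thresholds, and computes bounds $\hat\Delta(W_V)$. It then generates a synopsis of each $W_V$ with budget $\epsilon_V$. Queries are answered from the synopses alone.

We use the following assumptions throughout.

- **(A1)** Frequency bounds on base relations are public and hold on all instances considered. The bound $\infty$ is always allowed.
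- **(A2)** The synopsis generator is $\epsilon_V$-differentially private under insertion or deletion of one row in its input table.
- **(A3)** The budgets depend only on public inputs and the thresholds, and $\sum_V \hat\Delta(W_V)\,\epsilon_V\le\epsilon-\epsilon_{mf}$.

Assumptions (A2) and (A3) describe the components in [9, Section 8]. Section 8.1 explains why (A1) is needed. We set $0\cdot\infty=0$, so a view with an infinite bound receives budget zero.

## 3. NOTATION

**Tables:** A table is a finite multiset of rows. We write $\|X-Y\|$ for the size of the symmetric difference, which is the least number of row insertions and deletions turning $X$ into $Y$. A *frequency bound* for an attribute list $C$ bounds the number of rows sharing a value of $C$.

**Foreign keys:** A foreign key $A$ from $S$ to $T$ requires each row $s$ of $S$ to have a *parent* in $T$ with primary key $s[A]$. An instance is *valid* if it satisfies all keys and foreign keys. The schema is *acyclic* if no nonempty chain of foreign keys returns to its start.

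**Plans:** A plan is an expression over base relations. Its operators are multiset projection $\pi$, row-wise selection $\sigma$, grouping $\gamma_A$, grouping with a count $\gamma_A^{\rm COUNT}$, equijoin $\bowtie$, semijoin $\ltimes$, and truncation. For an integer $k\ge1$, the truncation $\tau_{A,k}$ groups rows by $A$ and discards every group with more than $k$ rows. As in [9], views are given as plans, and count columns are not join attributes. The value of a plan $Z$ on an instance $D$ is $Z(D)$.

## 4. PRIVACY MODEL

A policy $(R,\epsilon)$ names a primary private relation $R$. A relation is *secondary* if a nonempty chain of foreign keys leads from it to $R$. A foreign key is *private* if its target is $R$ or is secondary. The policy is *simple* if no relation is secondary.

**Definition 4.1 (Neighbors and Privacy).** Let $D$ be valid and let $r$ be a row of $R(D)$. A *neighbor* $D'$ of $D$ is a maximal valid subinstance among those omitting $r$. A mechanism is $(R,\epsilon)$-DP if, for all such pairs, the probabilities of any output event on $D$ and $D'$ are within a factor $e^\epsilon$ of each other.

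The formal maximality clause in [9, Definition 4.2] leaves out "omitting $r$", but the explanation and example following it require this reading. Every pair allowed by the literal clause is also a pair of neighbors here.

Call the rows of $D-D'$ *lost*.

**Lemma 4.1.** *In an acyclic schema, every lost row other than $r$ has a lost parent and belongs to a secondary relation.*

*Proof.* A lost row $s\ne r$ with no lost parent could be added to $D'$ without breaking any constraint, contradicting maximality. Now follow lost parents from $s$. By acyclicity the walk ends, and it can end only at $r$. ∎

We use three elementary facts [5]. An $\eta$-DP algorithm has privacy loss at most $d\eta$ on tables at distance $d$. Losses add under sequential composition. Post-processing adds no loss.

## 5. VIEW SENSITIVITY ANALYSIS

### 5.1 Sensitivity Calculator

The calculator labels each subplan $Z$ with a sensitivity bound $\hat\Delta(Z)$, frequency bounds $\hat m(C,Z)\in[1,\infty]$, and a set of keys. In [9] it starts from $\hat\Delta(R)=1$ and $\hat\Delta(S)=0$ for every other base relation. Base keys have frequency bound 1, and we set $\hat m(\emptyset,Z)=\infty$.

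For a join of $X$ and $Y$ on $A=B$, let $\mu_X=1$ if $A$ is a key of $X$, and $\mu_X=\hat m(A,X)$ otherwise. Define $\mu_Y$ likewise. Let $C_X$ and $C_Y$ be the parts of $C$ coming from the two operands.

**Table 1: Propagation rules. Larger numerical values may be used at any node.**

| $Z$ | $\hat\Delta(Z)$ | $\hat m(C,Z)$ | Keys |
|---|---|---|---|
| $\pi X$, $\sigma X$ | $\hat\Delta(X)$ | $\hat m(C,X)$ | retained keys of $X$ |
| $\gamma_A X$ | $\hat\Delta(X)$ | $\hat m(C,X)$ | retained keys, and $A$ |
| $\gamma_A^{\rm COUNT}X$ | $2\hat\Delta(X)$ | $\hat m(C,X)$ | retained keys, and $A$ |
| $\tau_{A,k}X$ | $k\hat\Delta(X)$ | $\hat m(C,X)$, capped at $k$ if $A\subseteq C$ | keys of $X$ |
| $X\bowtie Y$, $X\ltimes Y$ | $\mu_Y\hat\Delta(X)+\mu_X\hat\Delta(Y)$ | $\min\{\mu_Y\hat m(C_X,X),\ \mu_X\hat m(C_Y,Y)\}$ | retained keys of either operand, if the other is joined on a key |

Here $C$ ranges over lists without count columns.

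These rules cover those of [9, Table 1]. Its general join rule adds a nonnegative cross term, and its key rule is the case $\mu_X=1$. For operands with no common base relation, it takes a maximum instead of a sum. One operand then omits $R$ and has bound zero, so the maximum equals the sum.

Its join frequency rule takes the larger of two products where we take the smaller. In that rule we correct the misprinted $\widehat{\tt mf}(\mathbf A_2,R_1)$ to $\widehat{\tt mf}(\mathbf A_2,R_2)$ and omit a product whose attribute list is empty.

**Lemma 5.1.** *Let $E,E'$ satisfy the base keys and frequency bounds, though not necessarily the foreign keys. If $\|Z(E)-Z(E')\|\le\hat\Delta(Z)$ for every base relation $Z$, then the same holds for every plan $Z$.*

*Proof.* Induct on $Z$, showing also that its keys and frequency bounds hold on both instances. Unary operators raise no frequency of retained attributes. Grouping makes $A$ a key, and truncation caps its frequency at $k$. In a join, a row of $X$ contributes to at most $\mu_Y$ output rows, and a row of $Y$ to at most $\mu_X$. This verifies the last two columns.

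Inserting or deleting one input row changes at most one output row of $\pi$, $\sigma$ or $\gamma$, and at most two of $\gamma^{\rm COUNT}$. It changes at most $k$ output rows of $\tau_{A,k}$, the worst case being a group passing between sizes $k$ and $k+1$. The unary bounds follow by moving from $X(E)$ to $X(E')$ one row at a time.

For a join or semijoin, first change $X(E)$ into $X(E')$ with $Y(E)$ fixed. Each step changes at most $\mu_Y$ output rows. Then change $Y(E)$ into $Y(E')$ with $X(E')$ fixed. Each step changes at most $\mu_X$. ∎

This is McSherry's stability method [11], with binary operators treated as in [12].

### 5.2 Learning Truncation Thresholds

Given scores $q=(q_1,q_2,\dots)$ and a scale $b$, the sparse vector algorithm $\mathrm{SV}(q,b)$ [5] draws independent $\rho\sim\mathrm{Lap}(2b)$ and $\nu_i\sim\mathrm{Lap}(4b)$. It returns the first $i$ with $q_i+\nu_i-\rho\ge0$. Our scores are eventually nonnegative, so it halts almost surely.

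PrivateSQL learns thresholds bottom-up, with budgets $\eta$ that sum to at most $\epsilon_{mf}$. For a truncation with input $X$, it uses a public $\theta\in[0,1]$ and the *row scores*
$$q_i(X)=\frac{|\tau_{A,i}(X)|-\theta|X|}{i}.$$
It calibrates the noise to the sensitivity of $X$, which means $b=\hat\Delta(X)/\eta$. Whenever a scale is infinite, we use a fixed threshold.

Inserting a row into a group of size $m$ changes $q_i$ by
$$-\theta/i\ \ (i<m),\qquad -1-\theta/i\ \ (i=m),\qquad (1-\theta)/i\ \ (i>m).\tag{1}$$
The middle value can exceed 1 in magnitude, contrary to [9, Section 6.3]. The usual sparse vector theorem therefore does not give the stated budget.

Call $q,q'$ *adjacent* if, after one coordinate is altered by at most 1, all entries of $q'-q$ lie in $[a-1,a]$ for some $a\in[0,1]$. Adjacency is symmetric, and (1) is an instance of it with $a=1-\theta$.

**Lemma 5.2.** *For adjacent $q,q'$, every $b>0$ and every $j$,*
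$$\Pr[\mathrm{SV}(q,b)=j]\le e^{1/b}\Pr[\mathrm{SV}(q',b)=j].$$

*Proof.* Translate the noise as follows. Cancel the alteration in the exceptional coordinate $m$ by shifting $\nu_m$ by at most 1. Then add $a$ to $\rho$ and 1 to $\nu_j$.

On replacing $q$ by $q'$ and translating, $q_i+\nu_i-\rho$ does not increase for $i<j$ and does not decrease for $i=j$. So the output $j$ is preserved. The joint density of $\rho,\nu_1,\dots,\nu_j$ changes by a factor of at most $\exp(\frac1{4b}+\frac1{2b}+\frac1{4b})=e^{1/b}$. ∎

Translating the noise is the standard argument [5, 10], and Durfee [4] refines it using the range of the score changes. We add only the exceptional coordinate.

## 6. HANDLING COMPLEX POLICIES

**Semijoin Rewrite:** Put $S^\ominus=S$ if $S$ is not secondary. If $S$ has private foreign keys $A_1,\dots,A_\ell$ into $T_1,\dots,T_\ell$, the rewrite of [9, Definition 7.2] gives
$$S^\ominus=(\cdots(\tau(S)\ltimes T_1^\ominus)\cdots)\ltimes T_\ell^\ominus .$$
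Here $\tau(S)$ truncates $S$ successively on each $A_j$ that is not a key. We call these *foreign-key truncations*. The plan $W_V$ arises by inserting truncations into $V$ and replacing each leaf $S$ by $S^\ominus$. Our proof allows any placement of the truncations inserted into $V$.

**Definition 6.1 (Fork).** A *fork* is a relation with at least two private foreign keys, at least one of which is not a key of that relation.

**Correction F (forks):** Define $c(R)=1$ and $c(S)=\sum_j\hat m(A_j,S)\,c(T_j)$ for secondary $S$. At each fork, start the calculator from $\hat\Delta(S)=c(S)$ instead of zero. At joins, use the sum in place of the maximum. *Without forks, this changes no value.*

The quantity $c$ plays the role of maximum ownership in [2]. By Lemma 4.1 and induction along foreign keys, $S$ loses at most $c(S)$ rows.

Call a plan *guarded* if it is built from plans $S^\ominus$ and from base relations that are forks. Every $W_V$ is guarded. So is the input of each of its truncations, except for foreign-key truncations of non-forks.

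**Theorem 6.1 (Sensitivity).** *Fix an acyclic schema, a policy and the thresholds. Assume (A1), and apply Correction F if there is a fork. Every guarded plan $Z$, and in particular every rewritten view, satisfies*
$$\|Z(D)-Z(D')\|\le\hat\Delta(Z)$$
*for all neighbors $D,D'$. Hence an $\eta$-DP algorithm applied to $Z$ is $(R,\eta\hat\Delta(Z))$-DP.*

*Proof.* Form $E$ from $D'$ by restoring the lost rows of every secondary relation that is not a fork. We claim that $S^\ominus(E)=S^\ominus(D')$ for every $S$.

By induction along foreign keys, the values of the $T_j^\ominus$ agree, so only rows restored to $S$ itself could matter. Such a row has a lost parent by Lemma 4.1. That parent's key is absent from the corresponding $T_j^\ominus(D')\subseteq T_j(D')$, so a semijoin discards the row. Nor can the row displace another through truncation: a truncated non-fork has just one private foreign key, so the row's entire group has that same lost parent. This proves the claim, and therefore $Z(E)=Z(D')$.

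By Lemma 4.1, $D$ and $E$ differ only in $r$ and in at most $c(S)$ rows of each fork $S$. Being a subinstance of $D$, the instance $E$ satisfies the keys and frequency bounds. Apply Lemma 5.1 to $D$ and $E$. ∎

**Correction L (learning):** Consider a foreign-key truncation of a non-fork $S$, whose one private foreign key has target $T$. Let $n(t)$ count the rows of $S$ with parent $t$. First learn the thresholds in $T^\ominus$. Then run SV with scale $b=\hat\Delta(T^\ominus)/\eta$ and the *parent scores*
$$q_i=\sum_{t\in T^\ominus}\bigl(\mathbf 1[n(t)\le i]-\theta\bigr).\tag{2}$$
This is a private quantile search, as in [4]. It aims to preserve a fraction $\theta$ of the groups rather than of the rows. *Under a simple policy, it is never invoked.*

## 7. GENERATING SYNOPSES

**Theorem 7.1 (Privacy).** *Assume (A1)–(A3). For every acyclic schema and policy $(R,\epsilon)$, PrivateSQL with Corrections F and L is $(R,\epsilon)$-DP. Moreover:*

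1. *For simple policies, neither correction is needed.*
2. *Without forks, F is not needed.*
3. *If the thresholds are fixed, or come from any $(R,\epsilon_{mf})$-DP procedure, L is not needed.*

*Proof.* Fix neighbors $D,D'$. Consider one call to SV, with budget $\eta$ and finite scale $b$, and condition on the earlier thresholds. We claim that its two score sequences are connected by at most $b\eta$ steps between adjacent sequences.

For row scores, the input $X$ is guarded, so the claim follows from Theorem 6.1 and (1).

For parent scores, Lemma 4.1 shows that a surviving parent loses no child in $S$. Thus (2) sums the same vectors, indexed by $t$, over $T^\ominus(D)$ and over $T^\ominus(D')$. Each vector has entries in $[-\theta,1-\theta]$. By Theorem 6.1, the two tables differ in at most $\hat\Delta(T^\ominus)=b\eta$ rows, which proves the claim.

By Lemma 5.2 the call has privacy loss at most $\eta$. (If $b=0$, the sequences coincide.) All thresholds together therefore cost at most $\epsilon_{mf}$.

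Given the thresholds, both runs use the same plans and budgets. By Theorem 6.1, (A2) and (A3), the synopses cost at most $\sum_V\hat\Delta(W_V)\epsilon_V\le\epsilon-\epsilon_{mf}$. The total is at most $\epsilon$, and answering queries is post-processing.

In cases 1 and 2 the corrections in question change nothing. In case 3 the cost of the thresholds is given by hypothesis. ∎

## 8. COUNTEREXAMPLES AND COMPARISON

### 8.1 Limits of the Printed Theorems

The examples below concern the published description, not any implementation. They assume no frequency bounds beyond keys.

Call a schema *plain* if its only keys are identifier columns with infinite domains, and its foreign keys are further, pairwise distinct columns.

**Proposition 8.1.** *Let $S$ be a fork in a plain acyclic schema. For any fixed thresholds, $S^\ominus$ has infinite global sensitivity, but the uncorrected calculator returns a finite bound.*

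*Proof.* Every semijoin in $S^\ominus$ matches a truncated foreign key with a primary key, so the computed bound is finite.

Let $\tau_{A,k}$ be the first truncation applied to $S$, and let $B$ be another private foreign key of $S$. Put $n$ groups of $k+1$ rows in $S$, each group with its own $A$-parent. Give one row from each group a common, new $B$-parent $t$. Satisfy all remaining foreign keys recursively with fresh rows, each used once. By acyclicity this terminates and adds no rows to $S$. Call the result $D$. The first truncation discards every group, so $S^\ominus(D)$ is empty.

Delete a row $r$ of $R$ that equals $t$ or is an ancestor of $t$. The neighbor $D'$ loses exactly the chain from $t$ to $r$ and the $n$ children of $t$. Now each $A$-group has $k$ rows, and every other foreign key has frequency at most one. No truncation or semijoin discards anything, so $|S^\ominus(D')|=nk$. ∎

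Together with Theorem 6.1, this shows that [9, Theorem 7.2] holds for all views over a plain acyclic schema exactly when there is no fork.

**Example 1.** Take Node(id) and Edge(src, dst), with Node primary. Truncate on src and then dst, both at 1. The computed bound is 2. With edges $u_i\to v_i$ and $u_i\to t$ for $i\le n$, the rewritten Edge view is empty. Deleting $t$ gives it $n$ rows. A count with noise $\mathrm{Lap}(2/\epsilon)$ thus has privacy loss $n\epsilon/2$.

This instability of degree truncation is known [7], as is the difficulty it causes for SQL [3]. Proposition 8.1 identifies the plain schemas on which it affects this rewrite.

The second failure needs no fork. The only learner given in [9] uses row scores, and these cannot be used for foreign-key truncations.

**Proposition 8.2.** *Let Person refer to the primary relation Household. Learn the threshold $k$ of $\mathrm{Person}^\ominus$ from the row scores of Person, with $0<\theta<1$ and any fixed finite scale. For any $\epsilon'>0$, releasing $|\mathrm{Person}^\ominus|+\mathrm{Lap}(k/\epsilon')$ has unbounded privacy loss.*

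*Proof.* Let $D'$ have one household with one person, and let $D_n$ add a household with $n$ persons. For $i<n$, the score on $D_n$ is $(1-\theta(n+1))/i$, which tends to $-\infty$ for fixed $i$. Hence $k\to\infty$ in probability. Given $k$, the output density is at most $\epsilon'/(2k)$. The probability of an output in $[0,1]$ therefore tends to zero on $D_n$, while it is a positive constant on the neighbor $D'$. ∎

**Public Frequency Bounds:** It is remarked in [9] that truncation makes $\hat\Delta$ independent of the base frequency bounds. Whenever this is so, one may set the non-key bounds to $\infty$, and (A1) imposes nothing.

It is not always so. For $U(A,B)$ and $R(\mathrm{id},B)$, Algorithm 2 of [9] truncates only $U$ in $(U\bowtie_B R)\bowtie_{A=\mathrm{id}}R$. Take $U=\{(a,b)\}$ and $n$ rows of $R$ with $B=b$, one having identifier $a$. Deleting that row removes $n$ output rows. A bound measured on one instance therefore need not bound the global sensitivity.

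### 8.2 Comparison with Prior Work

The conference paper [9] prints no full proofs. Its route passes through constraint-oblivious down sensitivity, a theorem for simple policies, a transitive deletion theorem, and a semijoin lemma. Our restoration step is the sound part of the idea behind that lemma. We need one notion of sensitivity, one argument for all policies, and no analysis of where truncations are inserted into a view. Lemma 4.1 replaces the transitive deletion theorem.

The Flex proof [6] treats self-joins separately and counts three sources of changed rows. Lemma 5.1 needs neither that split nor its cross term. DP4SQL [2] proves soundness through an inference system, which also supports richer policies than those treated here.

Our claim of simplicity is relative to these arguments. We have not examined the proofs in the dissertations [8, 13].

## 9. CONCLUSIONS

The printed privacy theorem for PrivateSQL fails at forks and when row scores are used to learn foreign-key thresholds. With those two points corrected, and under (A1)–(A3), privacy for all acyclic schemas follows from an operator induction, a restoration of lost rows, and a translation of the noise.

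Without public frequency bounds, Correction F gives an infinite bound at a fork. Proposition 8.1 shows that, on plain schemas, no sound calculator can avoid this for the same rewritten relation. Useful answers there require a different mechanism, such as R2T [3] or, for graphs under approximate differential privacy, randomized projections [1].
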